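# Identification error of the no highest-order interaction assumption in capture-recapture designs with many lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Log-linear estimation of population size from $K$ lists assumes that the $K$-way interaction is zero. This is commonly defended on the grounds that interactions of high order should be small. We show that under the standard Rasch model of heterogeneity the opposite is typical. Divide any heterogeneous population into its harder and easier to catch members. For almost every proportion between the two groups, the $K$-way interaction reaches exponentially large values as comparable lists are added, so the implied number of unobserved individuals is wrong by a doubly exponential factor. For every finite mixture sampled by identical lists we find the exact rate and prove that both signs recur. The implied population size is then unbounded, although the raw count is consistent. When the total sampling effort is fixed, we give an exact criterion: the error vanishes if and only if the Mellin transform of catchability among the unobserved has no zero in the open right half-plane. Finally, when all capture probabilities lie in $[\delta,1-\delta]$, we show that no $K$-way interaction on the *linear* scale is minimax among all identification assumptions, with relative error $(1-2\delta)^K$.

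## 1 Introduction

A capture-recapture study identifies the size of a population only through an untestable assumption [1, 2]. Since Fienberg [3], the default has been that the highest-order term of the log-linear model vanishes. This constraint underlies hierarchical log-linear models, graphical model averaging, and recent machine learning estimators [4, 5, 6]. It is rarely expected to hold exactly. The usual argument is that it "is more likely to be approximately correct than assumptions about the absence of lower-order interactions" ([7], as quoted in [8]). If so, an investigator who cannot enforce the constraint could at least make it harmless by collecting more lists.

You et al. [4] placed this constraint beside several others, including the absence of a $K$-way interaction in a linear model for the cell probabilities. They found by simulation with three lists that the choice strongly affects the answer, and advised using a constraint that holds by design. They also suggested that the linear constraint is preferable, being easier to estimate and no less believable. Most lists are not designed, however. The remaining question is how wrong each constraint is in a heterogeneous population, and whether more lists help.

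The closest earlier work is by Binette and Steorts [8]. They expressed the large-sample bias through the omitted interaction and evaluated it under heterogeneity, in particular for beta-distributed capture probabilities. The log-linear form of the Rasch model is due to Cressie and Holland [9] and was brought to capture-recapture in [10, 11]. Interactions induced by hidden variables have also been computed for Boltzmann machines [12, 13]. To our knowledge, none of this work determines the behavior of the identification error as $K$ grows.

In this paper we determine that behavior. The beta family turns out to be exceptional: typically the log-linear error diverges, whereas the linear constraint of [4] is exactly minimax. We use classical tools, namely Newton series and the Nörlund–Rice integral [14, 15], a uniqueness argument of Carlson's type, and a polynomial inequality of Remez's type. The idea that high-order differences detect complex zeros is familiar from criteria for the Riemann hypothesis [16].

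### 1.1 Paper outline

Section 2 defines the model and the identification error. Section 3 treats a growing total sampling effort, and Section 4 a fixed one. Section 5 finds the minimax assumption. Section 6 gives a numerical example, and Section 7 summarizes the findings and their limits. The proofs are in the appendix.

## 2 Statistical formulation of the problem

### 2.1 The data and the target quantity

We follow the notation of [4]. Each of $N$ individuals has an independent capture history $B^*\in\{0,1\}^K$ with distribution $P^*$. Only the $n$ nonzero histories are seen, and they have distribution $P=P^*(\cdot\mid B^*\neq0)$. The target is $\psi=P^*(B^*\ne0)$.

An identification assumption replaces $\psi$ by a functional $\Psi(P)$, and hence $N$ by $n/\Psi(P)$. For large $N$, the ratio of the implied to the true population size is $\psi/\Psi(P)$.

We write $|b|=\sum_kb_k$, $\ \omega_j=(-1)^j\binom Kj$ and $H(x)=-x\log x-(1-x)\log(1-x)$.

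### 2.2 The constraints and their identification errors

Up to sign, the $K$-way log-linear interaction is
$$a_K=\sum_b(-1)^{|b|}\log P^*(b).$$
Assuming $a_K=0$ gives the estimand $\Psi_I$ defined by $\operatorname{logit}\Psi_I(P)=\sum_{b\ne0}(-1)^{|b|}\log P(b)$. Substituting $P(b)=P^*(b)/\psi$ yields the bias formula of [8]:
$$\operatorname{logit}\Psi_I(P)-\operatorname{logit}\psi=a_K,\qquad \frac{\psi}{\Psi_I(P)}=\psi+(1-\psi)e^{-a_K}.\tag{1}$$
Thus the number of unobserved individuals is multiplied by $e^{-a_K}$. This error is the large-sample limit of every estimator that is consistent under the constraint, including the plug-in and targeted estimators of [4].

A linear constraint $P^*f=0$, with $f(0)=1$, gives $\Psi_f(P)=1/(1-Pf)$. Since $P^*f=1-\psi+\psi Pf$,
$$\frac{\psi}{\Psi_f(P)}=1-P^*f.\tag{2}$$
No $K$-way interaction on the linear scale is the case $f(b)=(-1)^{|b|}$.

### 2.3 Full-data model

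Each individual has a latent catchability $\theta\in\mathbb R$ with distribution $G$, and
$$P^*(b)=\int\exp\{\theta|b|+h_K(b)-\Lambda_K(\theta)\}\,dG(\theta),\tag{3}$$
where $\Lambda_K(\theta)$ is the normalizing constant. Then $\Lambda_K'(\theta)$ and $\Lambda_K''(\theta)$ are the mean and variance of the number of captures given $\theta$.

The *Rasch model* is the case $h_K(b)=\sum_k\beta_kb_k$. Given $\theta$, the lists are then independent and list $k$ has log-odds $\theta+\beta_k$. The list effects may depend on $K$. We call the lists *identical* if all $\beta_k=0$. A general $h_K$ allows direct dependence between lists.

## 3 Identification error when the sampling effort grows

### 3.1 Almost every heterogeneous population

Fix a cut point $\bar\theta$ and arbitrary distributions $G_0$ on $(-\infty,\bar\theta)$ and $G_1$ on $(\bar\theta,\infty)$. Let $a_K(t)$ be the interaction under
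$$G=(1-t)G_0+tG_1,\qquad 0<t<1.$$
Every nondegenerate $G$ has this form. Let $\theta_0=\max\operatorname{supp}G_0$ and $\theta_1=\min\operatorname{supp}G_1$, and put
$$\mu_K=\int_0^1\Lambda_K'\big(\theta_0+v(\theta_1-\theta_0)\big)\,dv,\qquad L_K=KH(\mu_K/K).$$
So $\mu_K$ is the expected number of captures at the boundary between the groups. We assume, for a constant $C_0$, that
$$\Lambda_K''\le C_0\Lambda_K',\qquad \mu_K\to\infty,\qquad \limsup_K\mu_K/K<1.\tag{4}$$
The first condition always holds in the Rasch model. If the $\beta_k$ are also uniformly bounded, all three hold and $L_K$ is of order $K$.

**Theorem 1.** *Assume (3) and (4).*

*(a) For each $\gamma\in(0,1)$, the Lebesgue measure of $\{t:|a_K(t)|\le e^{(1-\gamma)L_K}\}$ tends to zero. In particular, $\limsup_K L_K^{-1}\log|a_K(t)|\ge1$ for almost every $t$.*

*(b) Suppose also that $\liminf\mu_K/K>0$, and that either $\theta_0<\theta_1$ or $G_0+G_1$ has a density bounded away from zero near $\bar\theta$. Then, for almost every $t$,*
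$$|a_K(t)|\ge e^{(1-o(1))L_K}\qquad\text{as }K\to\infty.$$

Part (a) needs no smoothness, no tail condition and no minimum amount of heterogeneity. In particular, the failure occurs even when no individual is hard to catch. In the Rasch model with bounded list effects, $|a_K|=O(K2^K)$ trivially. When $\mu_K/K\to1/2$, the interaction therefore grows at the largest possible exponential rate.

### 3.2 Every finite mixture

For finite mixtures there are no exceptional proportions, and the sign can be followed. Take identical lists and $J\ge2$ classes, with positive weights $\pi_i$ and capture probabilities $0<p_1<\dots<p_J<1$. For $i<J$ let
$$\lambda_i=\operatorname{logit}p_{i+1}-\operatorname{logit}p_i,\qquad x_i=\frac1{\lambda_i}\log\frac{1-p_i}{1-p_{i+1}}\in(p_i,p_{i+1}),$$
and let $H_*=\max_iH(x_i)$.

**Theorem 2.** *The sequence $\sqrt K\,e^{-KH_*}a_K$ is bounded. For some $c>0$, it exceeds $c$ on a set of $K$ of positive lower density, and it is below $-c$ on another such set. Consequently $\psi\to1$, but*
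$$\liminf_K\Psi_I(P)=0,\qquad\limsup_K\Psi_I(P)=1.$$

The last assertion follows from (1), because $1-\psi$ decays only exponentially. For a positive fraction of all $K$, the implied population is too large by a doubly exponential factor, although nearly everyone has been observed. With two classes $\mu_K=Kx_1$, so the exponent in Theorem 1 cannot be improved.

The oscillation is also typical in the sense of Baire. Give the distributions of capture probability on $[\delta,1-\delta]$ the weak topology. Those for which $a_K/K$ is unbounded in both directions form a countable intersection of open sets, and this set is dense by Theorem 2.

## 4 Identification error when the sampling effort is fixed

In the Rasch model write $X=e^\theta$ and $w_k=e^{\beta_k}$. Let $\nu$ be the distribution of $X$ among the individuals missed by all lists, and let $m(s)=\int x^s\,d\nu(x)$ be its Mellin transform. Then $P^*(b)=P^*(0)\,m(|b|)\prod_kw_k^{b_k}$, as in [9, 10]. Hence, for $K\ge2$ and whatever the list effects,
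$$a_K=A_K(\nu):=\sum_{j=0}^K(-1)^j\binom Kj\log m(j).\tag{5}$$
The interactions of order $k\geq 2$ in the same table are $\pm A_k(\nu)$. The belief that high-order interactions are small is therefore the assertion that $A_K(\nu)\to0$. Define
$$\sigma_*=\sup\big(\{0\}\cup\{\operatorname{Re}s:\ m(s)=0,\ \operatorname{Re}s>0\}\big).$$

**Theorem 3.** *Suppose that $\int(x^{-\epsilon}+e^{\epsilon x})\,d\nu(x)<\infty$ for some $\epsilon>0$.*

*(a) The following are equivalent: $A_K(\nu)\to0$; $A_K(\nu)$ is bounded; $m$ has no zero with $\operatorname{Re}s>0$.*

*(b) If $\sigma_*\in(0,\infty]$, then $\limsup_K\log|A_K(\nu)|/\log K=\sigma_*$.*

*(c) If $0<\sigma<\sigma_*<\infty$, then $K^{-\sigma}A_K(\nu)$ is unbounded above and below.*

The criterion carries over to a fixed population whose sampling effort is divided among more and more lists. The distribution among the unobserved then changes slightly with $K$.

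**Corollary 1.** *Let the population distribution $G_X$ of $X$ be supported in a compact subinterval of $(0,\infty)$. Suppose that it has an atom at its upper endpoint, or a density of bounded variation with a positive limit there. Let $\sum_kw_k=W$ be fixed, let $\max_kw_k=O(1/K)$, and define $d\nu\propto e^{-Wx}dG_X$. Then $\sigma_*<\infty$ and*
$$a_K=A_K(\nu)+O(K^{\sigma_*-1/2}).$$
*Hence $\Psi_I(P)-\psi\to0$ if $\sigma_*=0$. Otherwise $\Psi_I(P)$ has lower limit $0$ and upper limit $1$, while $\psi$ converges to a point of $(0,1)$.*

**Two classes.** If $\nu$ has masses $\nu_0,\nu_1$ at $x_0<x_1$, the zeros of $m$ lie on the line $\operatorname{Re}s=\log(\nu_0/\nu_1)/\log(x_1/x_0)$. The assumption is asymptotically correct exactly when the harder class makes up at most half of the unobserved. In Corollary 1 this fails for every two-class population once $W$ is large enough.

**Gamma and beta heterogeneity.** A gamma distribution has a zero-free Mellin transform. For identical lists with $\mathrm{Beta}(\alpha,\beta)$ capture probabilities, $P^*(b)\propto\Gamma(\alpha+|b|)\Gamma(\beta+K-|b|)$, so
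$$a_K=A_K(\mathrm{Gamma}(\alpha))+(-1)^KA_K(\mathrm{Gamma}(\beta))\to0.$$
The exceptional set in Theorem 1 can therefore be nonempty. An arbitrarily small reweighting of the two sides of any cut point destroys this convergence.

**The tail condition.** Some such condition is needed in Theorem 3. Let $\log X$ have the standard normal density multiplied by $1+\sin2\pi\theta$, as in Stieltjes' example. Then $m(s)=e^{s^2/2}(1+e^{-2\pi^2}\sin2\pi s)$ has $\sigma_*=\infty$, yet $A_K=0$ for $K\ge3$.

## 5 The minimax identification assumption

We now drop the Rasch structure. Given $0<l_k<u_k\le1$, let $\mathcal M^F$ contain all mixtures of independent lists in which every individual's probability of capture by list $k$ lies in $[l_k,u_k]$. Put
$$e_K=\prod_{k=1}^K\frac{u_k-l_k}{u_k+l_k},\qquad f_*(b)=\prod_{k=1}^K\Big(1-\frac{2b_k}{l_k+u_k}\Big).$$

**Theorem 4.** *Over all positive functionals $\Psi$ of the observed distribution,*
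$$\min_\Psi\ \sup_{P^*\in\mathcal M^F}\Big|\frac{\psi}{\Psi(P)}-1\Big|=e_K.$$
*The minimum is attained by $\Psi_{f_*}$, and by no other linear constraint with $f(0)=1$.*

For $[l_k,u_k]=[\delta,1-\delta]$ we get $f_*(b)=(-1)^{|b|}$. The linear constraint of [4] is thus minimax for all $\delta$ simultaneously. Its plug-in estimator $\hat N$ is twice the number of individuals seen an odd number of times, which is the alternating sum of Good and Toulmin [17]. Since $\hat N/2$ is binomial,
$$E(\hat N/N-1)^2\le(1-2\delta)^{2K}+1/N.$$
The proof of Theorem 4 uses the duality between polynomial extrapolation and moment matching, known from species estimation [18].

## 6 Numerical illustration

Take identical lists and two equally large classes with capture probabilities $0.1$ and $0.5$, so that $e^{H_*}\approx1.79$. The last two rows of Table 1 give the implied number of unobserved individuals divided by the true number.

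| $K$ | 2 | 3 | 4 | 5 | 6 | 8 | 10 | 13 |
|---|---|---|---|---|---|---|---|---|
| $1-\psi$ | 0.53 | 0.43 | 0.36 | 0.31 | 0.27 | 0.22 | 0.17 | 0.13 |
| $a_K$ | 0.87 | 0.62 | 0.03 | −0.81 | −1.41 | 1.27 | 6.69 | −34.48 |
| Log-linear | 0.42 | 0.54 | 0.97 | 2.25 | 4.09 | 0.28 | 0.0012 | $9\times10^{14}$ |
| Linear | 0.40 | 0.40 | 0.43 | 0.47 | 0.52 | 0.61 | 0.69 | 0.78 |

*Table 1. Identification error of the two no $K$-way interaction constraints, computed from (1) and (2). No sampling error is involved.*

The accuracy of the log-linear constraint at $K=4$ is an accident of the first sign change. Six lists are already worse than two.

## 7 Discussion

### 7.1 Summary table

| Constraint | Setting | Identification error |
|---|---|---|
| Log-linear | Growing effort, typical mixing proportion | $\lvert a_K\rvert\ge e^{(1-o(1))L_K}$ |
| Log-linear | Identical lists, any finite mixture | Oscillates with amplitude of order $e^{KH_*}/\sqrt K$ |
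| Log-linear | Fixed effort, $\sigma_*=0$ | $a_K\to0$ |
| Log-linear | Fixed effort, $0<\sigma_*<\infty$ | Oscillates with growth exponent $\sigma_*$ |
| Linear | Any mixture with probabilities in $[\delta,1-\delta]$ | Relative error at most $(1-2\delta)^K$, which is minimax |

Adding lists does not justify the log-linear constraint. Its curse of dimensionality, treated in [4] as a problem of empty cells, is present in the estimand itself, so better estimation of $\Psi_I$ cannot remove it. A sensitivity analysis that confines the omitted interaction to a fixed range also fails to cover ordinary heterogeneity when $K$ is large.

The results have limits. They concern estimands, and in a small sample a heavily smoothed estimator may be closer to the truth than its own target. Theorem 1 does not determine the sign of the error or describe its exceptional set. Theorems 1–3 use a one-dimensional catchability. Theorem 4 allows any latent structure, but requires conditionally independent lists.

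## References

1. W. A. Link. Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. *Biometrics* 59 (2003), 1123–1130.
2. S. Aleshin-Guendel, M. Sadinle and J. Wakefield. The central role of the identifying assumption in population size estimation. arXiv:2101.09304.
3. S. E. Fienberg. The multiple recapture census for closed populations and incomplete $2^k$ contingency tables. *Biometrika* 59 (1972), 591–603.
4. Y. You, M. van der Laan, P. Collender, Q. Cheng, A. Hubbard, N. P. Jewell, Z. T. Hu, R. Mejia and J. Remais. Estimation of population size based on capture recapture designs and evaluation of the estimation reliability. arXiv:2105.05373.
5. M. Dulce Rubio and E. H. Kennedy. Population size estimation with many lists and heterogeneity: a conditional log-linear model among the unobserved. arXiv:2407.03539.
6. M. Dulce Rubio, E. H. Kennedy and N. P. Jewell. Doubly robust machine learning for population size estimation with missing covariates: application to Gaza conflict mortality. arXiv:2602.09911.
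7. International Working Group for Disease Monitoring and Forecasting. Capture-recapture and multiple-record systems estimation I, II. *Amer. J. Epidemiol.* 142 (1995), 1047–1068.
8. O. Binette and R. C. Steorts. On the reliability of multiple systems estimation for the quantification of modern slavery. arXiv:2112.01594.
9. N. Cressie and P. W. Holland. Characterizing the manifest probabilities of latent trait models. *Psychometrika* 48 (1983), 129–141.
10. J. N. Darroch, S. E. Fienberg, G. F. V. Glonek and B. W. Junker. A three-sample multiple-recapture approach to census population estimation with heterogeneous catchability. *J. Amer. Statist. Assoc.* 88 (1993), 1137–1148.
11. S. E. Fienberg, M. S. Johnson and B. W. Junker. Classical multilevel and Bayesian approaches to population size estimation using multiple lists. *J. Roy. Statist. Soc. A* 162 (1999), 383–405.
12. G. Montúfar and J. Rauh. Hierarchical models as marginals of hierarchical models. arXiv:1508.03606.
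13. N. Bulso and Y. Roudi. Restricted Boltzmann machines as models of interacting variables. arXiv:2103.15917.
14. N. E. Nörlund. *Leçons sur les séries d'interpolation*. Gauthier-Villars, 1926.
15. P. Flajolet and R. Sedgewick. Mellin transforms and asymptotics: finite differences and Rice's integrals. *Theoret. Comput. Sci.* 144 (1995), 101–124.
16. L. Báez-Duarte. A sequential Riesz-like criterion for the Riemann hypothesis. *Int. J. Math. Math. Sci.* (2005), 3527–3537.
17. I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43 (1956), 45–63.
18. Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47 (2019), 857–883.
19. G. Gasper and M. Rahman. *Basic Hypergeometric Series*, 2nd ed. Cambridge University Press, 2004.
20. E. C. Titchmarsh. *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford University Press, 1986.

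## 8 Appendix

Section 8.1 records a contour formula. Sections 8.2–8.4 prove Theorems 1–3, Section 8.5 proves Corollary 1, and Section 8.6 proves Theorem 4. The letters $c,C$ denote positive constants that do not depend on $K$ and may change from line to line.

### 8.1 The Nörlund–Rice formula

Let
$$k_K(s)=\frac{K!}{(-s)(1-s)\cdots(K-s)}=\sum_{j=0}^K\frac{\omega_j}{j-s}.$$

**Lemma 1.** *Let $\gamma>0$ be a non-integer, and let $u$ be analytic and $O(|s|^A)$ on $\operatorname{Re}s\ge\gamma$. For $K>A$,*
$$\sum_{j>\gamma}\omega_ju(j)=\frac1{2\pi i}\int_{\gamma-i\infty}^{\gamma+i\infty}u(s)k_K(s)\,ds.$$
*For each integer $M>\gamma$ and all $K\ge M$, we have $|k_K(x+iy)|\le C_MK^\gamma(1+|y|)^{-M}$ if $x=\gamma$, or if $0\le x\le\gamma$ and $|y|\ge1$.*

*Proof.* Close the contour to the right and take residues. For the bound, use
$$|k_K(s)|\le\frac{M!}{\prod_{j=0}^M|j-s|}\prod_{M<j\le K}\frac j{j-\gamma}.\qquad\square$$

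### 8.2 Divergence for almost every mixing proportion

The derivative of $a_K$ with respect to the mixing odds is a rational function with very large residues. We show that few of its poles matter, so that it cannot be small on most of an interval.

Write $\mu=\mu_K$, $L=L_K$ and $q=\log(eK/\mu)$. By (4), $L$ is of order $\mu q$. Hence $q=o(L)$ and $\log K=o(L)$. Put
$$\tau=\frac t{1-t},\qquad\phi_j(\theta)=j\theta-\Lambda_K(\theta),\qquad r_j=\frac{\int e^{\phi_j}dG_0}{\int e^{\phi_j}dG_1}.$$
Since $\sum_j\omega_j=0$, the interaction equals $\sum_j\omega_j\log(\tau+r_j)$ plus a term free of $\tau$. Its derivative is
$$g(\tau)=\sum_{j=0}^K\frac{\omega_j}{\tau+r_j}.$$
It suffices to consider $\tau\in I=[1/D,D]$ for each fixed $D\ge2$. Fix a small $\epsilon>0$. The next three lemmas hold for all large $K$.

**Lemma 2.** *The sequence $r_j$ is nonincreasing. There is $\eta=\eta(\epsilon)>0$ such that $\log r_j\le-\eta(j-\mu)$ for $j\ge(1+\epsilon)\mu$, and $\log r_j\ge\eta(\mu-j)$ for $j\le(1-\epsilon)\mu$.*

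*Proof.* The positions of the supports give $r_{j+1}\le e^{\theta_0-\theta_1}r_j$.

Let $j\ge(1+\epsilon)\mu$. The function $\phi_j$ is concave and $\phi_j'(\theta_0)\ge j-\mu>0$, so $\int e^{\phi_j}dG_0\le e^{\phi_j(\theta_0)}$. Define $h$ by $e^{C_0h}=1+\epsilon/2$. By (4), $\log\Lambda_K'$ is $C_0$-Lipschitz. For $\theta\in[\theta_1,\theta_1+h]$, the average of $\Lambda_K'$ over $[\theta_0,\theta]$ is therefore at most $(1+\epsilon/2)\mu$, and
$$\phi_j(\theta)-\phi_j(\theta_0)\ge(\theta-\theta_0)(j-\mu)/2.$$
As $G_1$ has no atom at $\theta_0$, it gives positive mass to $[\theta_0+h',\theta_1+h]$ for some $h'>0$. Then
$$r_j\le\frac{e^{-h'(j-\mu)/2}}{G_1[\theta_0+h',\theta_1+h]}.\tag{6}$$
Since $j-\mu\ge\epsilon\mu\to\infty$, the first bound follows.

For $j\le(1-\epsilon)\mu$, exchange the groups. Now $\int e^{\phi_j}dG_1\le e^{\phi_j(\theta_1)}$, and $\phi_j(\theta)-\phi_j(\theta_1)\ge(\theta_1-\theta)(\mu-j)/2$ on $[\theta_0-h,\theta_0]$. $\square$

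Let $S=\{j:|j-\mu|<\epsilon\mu\}$, $M=\lceil8q/(\epsilon\eta)\rceil$ and $d=|S|+2M$. For large $K$ we have $d\le C\epsilon L$, with $C$ independent of $\epsilon$. Put
$$\Pi(\tau)=\tau^M\prod_{j\in S}\frac{\tau+r_j}{1+r_j}.$$

**Lemma 3.** *There is a real polynomial $Q$ of degree at most $d$ such that $|g-Q/\Pi|\le1$ on the annulus $1/D\le|\tau|\le D$.*

*Proof.* Keep the terms of $g$ with $j\in S$. For $j\notin S$, replace $1/(\tau+r_j)$ by the first $M$ terms of its geometric expansion, in $r_j/\tau$ if $j>\mu$ and in $\tau/r_j$ if $j<\mu$. The result has the form $Q/\Pi$.

By Lemma 2, each replacement has error at most $2De^{-M\eta|j-\mu|/2}$. From $\binom Kj(\mu/K)^j\le e^\mu$ we get, for $j\notin S$,
$$\log\binom Kj\le q\max(j,\mu)\le2q|j-\mu|/\epsilon.$$
The total error is at most $2D\sum_{j\notin S}e^{-2q|j-\mu|/\epsilon}$, which tends to zero. $\square$

**Lemma 4.** *There is $\tau_0\in\mathbb C$ with $|\tau_0|\le2$ and $|Q(\tau_0)|\ge e^{(1-C\epsilon)L}$, where $C$ is independent of $\epsilon$.*

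*Proof.* For every $r>0$ we have $\int_1^2\log\{|\rho-r|/(1+r)\}\,d\rho\ge-4$. Hence there is $\rho\in[1,2]$ such that $|\Pi|\ge e^{-4d}$ on the circle $|\tau|=\rho$.

Let $j_0$ be the first index with $r_{j_0}<\rho$. By Lemma 2, $|j_0-\mu|\le2\epsilon\mu$ and
$$\frac1{2\pi i}\oint_{|\tau|=\rho}g(\tau)\,d\tau=\sum_{j\ge j_0}\omega_j=(-1)^{j_0}\binom{K-1}{j_0-1}.$$
Concavity of $H$ and $\limsup\mu/K<1$ give
$$\log\binom{K-1}{j_0-1}\ge KH(j_0/K)-2\log(K+1)\ge(1-C\epsilon)L.$$
At some point of the circle, $|g|$ is at least half of this binomial coefficient. Apply Lemma 3 there. $\square$

*Proof of Theorem 1.* For each root $z$ of $Q$ and each $\tau\in I$,
$$\frac{|\tau_0-z|}{|\tau-z|}\le1+\frac{D+2}{|\tau-z|}.$$
The square root of the right side has an integral over $I$ bounded uniformly in $z$. The inequality of arithmetic and geometric means therefore gives
$$\int_I|Q(\tau_0)/Q(\tau)|^{1/(2d)}\,d\tau\le C_D.$$
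By Markov's inequality, $|Q(\tau)|\ge|Q(\tau_0)|e^{-\gamma L/4}$ outside a set of measure $C_De^{-\gamma L/(8d)}$. Also $|\Pi|\le D^d$ on $I$. If $\epsilon$ is small in terms of $\gamma$ and $D$, Lemma 4 shows that outside this set
$$|Q/\Pi|>U:=e^{(1-\gamma/2)L}.$$

The set $\{\tau\in I:|Q/\Pi|>U\}$ is a union of at most $2d+1$ intervals. On each of them $g$ has constant sign and $|g|\ge U/2$. So each contains a set of measure at most $4e^{-\gamma L/2}$ on which $|a_K|\le e^{(1-\gamma)L}$. Altogether,
$$\operatorname{Leb}\{\tau\in I:|a_K|\le e^{(1-\gamma)L}\}\le C_De^{-\gamma L/(8d)}+4(2d+1)e^{-\gamma L/2}.\tag{7}$$
The upper limit of the right side is at most $C_De^{-\gamma/(C\epsilon)}$. Letting $\epsilon\to0$ proves (a).

For (b), we claim that $|\log r_j|\ge cK^{1/2}$ outside a set of $O(K^{3/4})$ indices. If $\theta_0<\theta_1$, this follows from $r_{j+1}\le e^{\theta_0-\theta_1}r_j$. In the density case, use (6) and its mirror image with $K^{-1/4}$ in place of $\epsilon$ and with $h'=h/2$.

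Take this set as $S$, and take $M=\lceil K^{3/4}\rceil$. The error in Lemma 3 is now $O(2^Ke^{-cK^{5/4}})$, and the rest of the argument is unchanged. Since $d=O(K^{3/4})$ and $L\ge cK$, the bounds (7) are summable in $K$. The Borel–Cantelli lemma, applied for each rational $\gamma$, proves (b). $\square$

### 8.3 Oscillation for finite mixtures

**Lemma 5.** *Fix $\lambda>0$, $x\in(0,1)$ and $u\in\mathbb R$. Put $\kappa=\log\{(1-x)/x\}$ and $s=Kx+u$. Then*
$$\sum_j\omega_j\log(1+e^{-\lambda(j-s)})=\frac{e^{\kappa u+KH(x)}}{\sqrt{2\pi Kx(1-x)}}\,\{T(s)+o(1)\},$$
*where*
$$T(s)=\sum_{l\text{ odd}}\chi(\kappa+i\pi l)e^{i\pi ls},\qquad\chi(\zeta)=\frac{\pi}{\zeta\sin(\pi\zeta/\lambda)}.$$
*For some real $\alpha$, $T(s)$ is $\sin\pi(s+\alpha)$ times a positive continuous function of period one.*

*Proof.* For $0<\operatorname{Re}\zeta<\lambda$ we have $\int_{\mathbb R} e^{\zeta v}\log(1+e^{-\lambda v})\,dv=\chi(\zeta)$. By inversion, the sum equals
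$$\frac1{2\pi i}\int_{\operatorname{Re}\zeta=\epsilon}\chi(\zeta)e^{\zeta u}\{e^{\zeta x}(1-e^{-\zeta})\}^K\,d\zeta$$
for small $\epsilon>0$. The function $\chi$ has only real poles and decays exponentially in $|\operatorname{Im}\zeta|$. Move the parts of the contour with $|\operatorname{Im}\zeta|\ge\epsilon$ to the line $\operatorname{Re}\zeta=\kappa$.

The connecting path stays close to the real segment from $0$ to $\kappa$. On that segment $|e^{\zeta x}(1-e^{-\zeta})|$ increases with $|\zeta|$, so it is strictly less than $e^{\kappa x}(1+e^{-\kappa})=e^{H(x)}$. For small $\epsilon$ the connecting path is therefore exponentially negligible.

On the line write $\zeta=\kappa+i\pi l+iv$, with $l$ odd and $|v|\le\pi$. The integrand is
$$\chi(\zeta)\,e^{\kappa u+KH(x)}e^{i\pi ls}e^{ivu}\{e^{ivx}(1-x+xe^{-iv})\}^K.$$
The expression in braces is $1-x(1-x)v^2/2+O(v^3)$ and has modulus at most $e^{-cv^2}$. Rescaling $v$ by $\sqrt K$ and using dominated convergence gives the formula.

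For the last claim we use Kronecker's identity, a case of Ramanujan's ${}_1\psi_1$ sum [19, §5.2]. For $0<q<|z|<1$ and nonzero $a\notin q^{\mathbb Z}$,
$$\sum_{k\in\mathbb Z}\frac{z^k}{1-aq^k}=\frac{\vartheta(az)}{\vartheta(a)\vartheta(z)}\prod_{k\ge1}(1-q^k)^2,\qquad\vartheta(z)=\prod_{k\ge0}(1-zq^k)(1-q^{k+1}/z).$$
Take $q=e^{-4\pi^2/\lambda}$, $a=q^{1/2}e^{2\pi i\kappa/\lambda}$ and $z=q^{1/2}e^{2\pi is}$. Writing $l=2k+1$ shows that $T'+\kappa T$ is a nonzero constant times $e^{i\pi s}$ times this sum. Its real zeros are therefore simple and form the set $\mathbb Z-\kappa/\lambda$.

By Rolle's theorem applied to $e^{\kappa s}T(s)$, the real function $T$ has at most one zero modulo one, counted with multiplicity. It has at least one, because $T(s+1)=-T(s)$. The factorization follows. $\square$

*Proof of Theorem 2.* **Reduction to adjacent classes.** Let $y_i(s)=\pi_ip_i^s(1-p_i)^{K-s}$. Then $y_{i+1}/y_i=e^{\lambda_i(s-s_i)}$, where $s_i=Kx_i+\lambda_i^{-1}\log(\pi_i/\pi_{i+1})$. Define
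$$E(s)=\log\frac{\sum_iy_i(s)}{y_J(s)\prod_{i<J}(1+e^{-\lambda_i(s-s_i)})}.$$
Put $s_0=-\infty$ and $s_J=\infty$. In the strip $s_{l-1}\le\operatorname{Re}s\le s_l$, the denominator equals
$$y_l\prod_{i<l}(1+y_i/y_{i+1})\prod_{l\le i<J}(1+y_{i+1}/y_i).$$
All these ratios have modulus at most one. All but at most one of them, say $z$, are $O(e^{-cK})$. So numerator and denominator both equal $y_l\{1+z+O(e^{-cK})\}$. It follows that $E=O(e^{-cK})$ on the real axis. The same bound holds, and $E$ is analytic, wherever $\operatorname{Re}s$ is at distance at least one from every $s_i$.

We claim that $\sum_j\omega_jE(j)=O(Ke^{K(H_*-c)})$. This is immediate if $H_*=\log2$. Otherwise take the strip containing $K/2$, and narrow it by between one and two units at each finite edge, so that the edges have half-integer abscissae. Indices outside it have $\binom Kj=O(e^{KH_*})$. By residues, the sum over the indices inside it is an integral of $Ek_K$ along its one or two edges. On an edge $\operatorname{Re}s=j+1/2$,
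$$|k_K(s)|\le\frac{|k_K(j+1/2)|}{1+4(\operatorname{Im}s)^2}\le\frac{Ce^{KH_*}}{1+4(\operatorname{Im}s)^2}.$$
This proves the claim.

The function $\log y_J$ is linear and does not contribute to $a_K$. At most two of the $x_i$ maximize $H$. Lemma 5 now gives
$$\sqrt K\,e^{-KH_*}a_K=U_K+V_K+o(1).$$
Here $U_K$ is $\sin\pi(Kx+\alpha)$ times a positive continuous function of $Kx$ modulo one, where $x$ is a maximizer. If the maximizer is unique, $V_K=0$. Otherwise $x\ne1/2$, and $V_K$ has the same form with $1-x$ in place of $x$ and its own phase. This proves boundedness.

**Signs.** The sum $U_K+V_K$ is a continuous function of the point $K(x,1-x)$ in $(\mathbb R/2\mathbb Z)^2$. These points are equidistributed in the closed subgroup that they generate. It therefore suffices to show that the sum takes both signs.

The sequence $\sin\pi(Kx+\alpha)$ has mean zero and mean square $1/2$, so $U_K$ takes both signs. This settles the case of a unique maximizer. In the other case $V_K$ also takes both signs, and there are two possibilities.

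If $x$ is rational with odd denominator $v$, the shift $K\mapsto K+v$ negates one of $U_K,V_K$ and preserves the other. Adding the values at $K$ and $K+v$ shows that $U_K+V_K$ takes both signs.

Otherwise the subgroup contains $(1,1)$, and translation by this point negates both terms. We then need only exclude $U_K+V_K\equiv0$. That identity would give the product of the two sines a negative mean. But this mean is zero, because neither $x+(1-x)$ nor $x-(1-x)$ is an even integer. $\square$

### 8.4 The zero-free criterion

Write $A_K=A_K(\nu)$, and let $\ell=\log m$ be the branch that is real on the real axis. For $s=x+iy$ put $r=|s|$. The moment condition makes $m$ analytic on $\operatorname{Re}s>-\epsilon$ and gives
$$|m(s)|+|m'(s)|\le e^{Cx}x^x\qquad(x\ge1).\tag{8}$$

**Lemma 6.** *If $\gamma>\sigma_*$, then $A_K=O(K^\gamma)$. If $\sigma_*=0$, then $A_K\to0$.*

*Proof.* We may assume that $\gamma$ is not an integer. Choose $\gamma'\in(\sigma_*,\gamma)$. Given $s$ with $x\ge\gamma$, consider the disc with real center $R=C(1+r^2)$ and radius $R-\gamma'$. For large $C$, it contains $s$ at distance at least $(\gamma-\gamma')/2$ from its boundary.

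On this disc $\ell$ is analytic and $\operatorname{Re}\ell\le CR\log R$. Also $\ell(R)\ge R\,\ell(1)$ by Jensen's inequality. The Borel–Carathéodory inequality shows that $\ell$ is polynomially bounded on $\operatorname{Re}s\ge\gamma$. Lemma 1 gives $A_K=O(K^\gamma)$, since the terms with $j<\gamma$ obey the same bound.

Now let $\sigma_*=0$. We move the contour to the imaginary axis, where $m$ may vanish. Landau's lemma [20, §3.9, Lemma α] states that if $|m/m(s_0)|<e^B$ on $|s-s_0|\le\epsilon$, with $B>1$, then
$$\frac{m'(s)}{m(s)}=\sum_z\frac1{s-z}+O(B/\epsilon)\qquad(|s-s_0|\le\epsilon/4).$$
The sum is over the zeros with $|z-s_0|\le\epsilon/2$, and there are $O(B)$ of these by Jensen's formula.

Take $s_0=\epsilon/8+iY$. By the first part, $B$ can be taken polynomial in $|Y|$, and every zero has $\operatorname{Re}z\le0$. Integrating from $s_0$ gives
$$|\ell(x+iy)|\le C(1+|Y|)^C+\sum_z\log^+\frac1{|y-\operatorname{Im}z|}$$
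for $0<x\le\epsilon/8$ and $|y-Y|\le\epsilon/8$. This majorant is free of $x$, and its integrals over unit intervals grow polynomially. Moreover, $\ell(s)/s$ is analytic at zero. We may thus let $\gamma\downarrow0$ in Lemma 1, obtaining for large $K$
$$A_K=-\frac1{2\pi}\int_{\mathbb R}\frac{\ell(iy)}{iy}\prod_{k=1}^K\Big(1-\frac{iy}k\Big)^{-1}dy.$$
The product equals $K^{iy}\{\Gamma(1-iy)+o(1)\}$, and its modulus is at most $C_M(1+|y|)^{-M}$ for $K\ge M$. Dominated convergence and the Riemann–Lebesgue lemma give $A_K\to0$. $\square$

The converse must work with no prior information about the zeros.

**Lemma 7.** *Suppose that $A_K=O(K^\sigma)$ with $\sigma\ge0$. Then*
$$F(s)=\sum_{K\ge0}(-1)^KA_K\binom sK$$
*is analytic on $\operatorname{Re}s>\sigma$, and $m=e^F$ there. In particular, $\sigma_*\le\sigma$.*

*Proof.* The series converges locally uniformly because $\binom sK=O(K^{-x-1})$. Binomial inversion gives $F(j)=\ell(j)$ at the integers $j>\sigma$. Both functions are real on the real axis. By Rolle's theorem, the analytic function $mF'-m'$ therefore has a zero $\xi_j\in(j,j+1)$ for every integer $j>\sigma$. We show that it grows too slowly to have so many zeros, unless it vanishes identically.

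**Growth.** For $x>0$, Cauchy's estimate for $(1+z)^s$ on the unit circle gives
$$\Big|\binom sK\Big|\le\max_{|\varphi|\le\pi/2}(2\cos\varphi)^xe^{\varphi|y|}\le(2x/r)^xe^{\pi|y|/2},$$
since the maximum occurs at $\tan\varphi=|y|/x$. Fix an integer $M>\sigma+1$ and use
$$\binom sK=\binom sM\binom{s-M}{K-M}\Big/\binom KM\qquad(K\ge M).$$
A bounded shift of $s$ within $x\ge1$ changes $x\log(x/r)$ by $O(\log(2+r))$. Summing over $K$ and applying Cauchy's estimate for the derivative gives
$$|F'(s)|\le r^Ce^{Cx}(x/r)^xe^{\pi|y|/2}\qquad(x\ge M+2).$$
With (8) and $|s^{-s}|\le r^{-x}e^{\pi|y|/2}$, this yields
$$|(mF'-m')(s)\,s^{-s}|\le r^Ce^{Cx}(x/r)^xe^{\pi|y|}.\tag{9}$$

**Removing the zeros.** Let $Z(s)=\prod_{j>M}(1-s^2/\xi_j^2)$. If $x\ge M+2$ and $s$ is at distance at least $1/4$ from every $\xi_j$, then
$$|Z(s)|\ge r^{-C}e^{\pi|y|}.$$
To see this, compare $Z$ with the product for $\sin\pi s$. When $|s-j|\ge2$, replacing $j$ by $\xi_j$ changes the logarithm of the modulus of a factor by at most
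$$\sup_{u\in[j,j+1]}\frac{2r^2}{u\,|u-s|\,|u+s|}.$$
These quantities sum to $O(\log r)$. The boundedly many remaining factors cost only a power of $r$.

The excluded discs form clusters of at most two, so the maximum principle extends the bound on the quotient of (9) by $Z$ into them. For a suitable $C$, the function
$$V(s)=\frac{(mF'-m')(s)\,s^{-s}}{Z(s)\,s^Ce^{Cs}}$$
is thus analytic on $x\ge M+3$ and satisfies $|V(s)|\le(x/r)^x$ there.

**Conclusion.** Let $B>0$. Then $|V(s)e^{Bs}|\le1$ where $x/r\le e^{-B}$, and $|V(s)e^{Bs}|\le e^{B(M+3)}$ on the line $x=M+3$. The rest of the half-plane lies in a sector of opening less than $\pi$, where $Ve^{Bs}$ has exponential type. The Phragmén–Lindelöf principle gives $|V(s)|\le e^{-B(x-M-3)}$.

Letting $B\to\infty$ shows that $V=0$. So $me^{-F}$ is constant on $\operatorname{Re}s>\sigma$, and it equals one at the integers. $\square$

*Proof of Theorem 3.* Lemmas 6 and 7 give (a) and (b).

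For (c), we adapt Landau's oscillation argument. Suppose that, for one choice of sign, $b_K=\pm A_K+CK^\sigma\ge0$ for all $K$. Write $(z)_k=z(z+1)\cdots(z+k-1)$ and
$$\Phi(s)=\sum_Kb_K\frac{(-s)_K}{K!}.$$
By Lemmas 6 and 7, on $\operatorname{Re}s>\sigma_*$ this equals $\pm\ell(s)$ plus a series that converges on $\operatorname{Re}s>\sigma$. As $m$ is positive on the real axis, $\Phi$ continues analytically to every real $s>\sigma$. By binomial inversion, its value at an integer $j>\sigma$ is the sum of the terms with $K\le j$.

Let $j=\lceil\sigma_*\rceil$. Subtract those terms from $\Phi$ and divide by $(-s)_{j+1}$. The result is analytic at $s=\sigma_*$, even when $\sigma_*=j$. In the variable $z=j+1-s$ it is
$$\sum_{K>j}b_K\frac{(z)_{K-j-1}}{K!}.$$
This is a power series with nonnegative coefficients, and it converges for $0\le z<j+1-\sigma_*$. By Pringsheim's theorem it converges at some larger $z$.

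Hence $\sum b_KK^{-\sigma'-1}<\infty$ for some $\sigma'\in(\sigma,\sigma_*)$, and the same holds with $|A_K|$ in place of $b_K$. Then $F$ is analytic on $\operatorname{Re}s>\sigma'$, and $m=e^F$ there by continuation. This contradicts the definition of $\sigma_*$. $\square$

### 8.5 A fixed population under fixed effort

*Proof of Corollary 1.* Rescale $X$ so that its upper endpoint is one. This does not change any interaction. The function $v_K(x)=e^{Wx}/\prod_k(1+w_kx)$ is $1+O(1/K)$ in $C^1[0,1]$. Put $m_K(s)=\int x^sv_K\,d\nu$. Then $a_K=\sum_j\omega_j\log m_K(j)$, and $m_K-m=O(1/K)$ uniformly on $\operatorname{Re}s\ge0$.

For a large non-integer $\gamma_1$ and all large $K$, both $|m|$ and $|m_K|$ are at least $c/|s|$ on $\operatorname{Re}s\ge\gamma_1-1$. If there is an atom at one, this holds because the atom dominates the integral. If $v_K\nu$ has density $g_K$, it follows in the same way from
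$$(s+1)m_K(s)=g_K(1-)-\int_{(0,1)}x^{s+1}\,dg_K(x),$$
since the measures $|dg_K|$ have a common finite majorant. In particular, $\sigma_*\le\gamma_1-1$.

Choose a non-integer $\gamma\in(\sigma_*,\sigma_*+1/4)$. The function $-\log|m|$ is nonnegative and harmonic on $\operatorname{Re}s>\sigma_*$. Harnack's inequality therefore gives $|m(s)|\ge(2+|s|)^{-C}$ on $\operatorname{Re}s\ge\gamma$.

For small $\alpha>0$, it follows that $u_K=\log(m_K/m)$ is analytic and $O(K^{-3/4})$ on the rectangle $\gamma\le\operatorname{Re}s\le\gamma_1$, $|\operatorname{Im}s|\le K^\alpha$. It continues to the half-plane $\operatorname{Re}s\ge\gamma_1$, where $u_K'=O(|s|)$ and hence $u_K=O(|s|^2)$.

Apply the residue formula of Lemma 1 along the left boundary of the union of these two regions. The left side of the rectangle contributes $O(K^{\gamma-3/4})$. The rest of the contour has $|\operatorname{Im}s|\ge K^\alpha$, so its contribution decays faster than any power of $K$. The terms with $j<\gamma$ contribute $O(K^{\gamma-1})$. Thus $a_K-A_K(\nu)=O(K^{\sigma_*-1/2})$.

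The remaining claims follow from Theorem 3, from (1), and from $1-\psi\to\int e^{-Wx}dG_X$. $\square$

### 8.6 Minimaxity of the linear constraint

*Proof of Theorem 4.* For an individual with capture probabilities $p_k$, the mean of $f_*$ is $\prod_k\{1-2p_k/(l_k+u_k)\}$. Its modulus is at most $e_K$. By (2), $\Psi_{f_*}$ has error at most $e_K$.

For the lower bound, write the point mass at the zero history as
$$\delta_0=\bigotimes_{k=1}^K\frac{u_k\,\mathrm{Bernoulli}(l_k)-l_k\,\mathrm{Bernoulli}(u_k)}{u_k-l_k}=\sum_v\alpha_vP^*_v.$$
Here $v$ runs over the vertices of the box $\prod_k[l_k,u_k]$, and $P^*_v$ is the corresponding product distribution. We have $\sum\alpha_v=1$ and $\sum|\alpha_v|=1/e_K$.

Collecting signs gives $\delta_0=\alpha_+P^*_+-\alpha_-P^*_-$, with $P^*_\pm\in\mathcal M^F$ and $\alpha_\pm=(1/e_K\pm1)/2$. The two distributions are proportional on the nonzero histories, so they have the same $P$. Their capture probabilities satisfy
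$$\frac{\psi_+}{\psi_-}=\frac{\alpha_-}{\alpha_+}=\frac{1-e_K}{1+e_K}.$$
Any value of $\Psi(P)$ therefore has error at least $e_K$ for one of them.

Finally, suppose that $f(0)=1$ and $|P^*f|\le e_K$ on $\mathcal M^F$. Then $1=\sum_v\alpha_vP^*_vf$ forces $P^*_vf=e_K\operatorname{sign}\alpha_v$ for every $v$. The $2^K$ distributions $P_v^*$ are linearly independent, so $f=f_*$. $\square$
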